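\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{fact}{Fact}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\CCCAV}{\textsc{C-CC-AV}}

\title{Combinatorial Voter Control in Random Elections:\\
Hardness from a Planted Clique Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In combinatorial voter control, a campaign mobilizes $k$ voters, each of whom
brings along a bundle of others. This problem is intractable in the worst
case. We show that it can also be intractable in random elections, assuming
that detecting a planted clique takes time $N^{\Omega(\log N)}$. Consider two
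alternatives, votes determined by fair coins, and bundles given by an
Erd\H{o}s--R\'enyi friendship graph on $n$ unregistered voters. For a suitable
budget $k=\Theta(\log n)$ and edge probability $\Theta(1/\log n)$, we determine
the largest possible gain of a campaign asymptotically, and we prove that
efficient algorithms miss it by a small constant factor. With a suitable number
of registered voters, this gives a constant fraction of all elections in which
a winning campaign almost always exists and can almost never be found. Under
the same hypothesis, with polynomially many alternatives and suitable
parameters, we also obtain hardness for swap-distance bundles, both in random
single-peaked elections and, for the Condorcet rule, under impartial culture.
\end{abstract}

\section{Introduction}
We study how hard it is to control a \emph{random} election by adding bundles
of voters. In the model of Bulteau, Chen, Faliszewski, Niedermeier, and
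Talmon~\cite{BCFNT}, a campaign manager persuades at most $k$ people to vote,
and each of them is joined by a bundle of followers, such as her friends.
Bundles contain opponents as well as supporters, and they may overlap. Bulteau
et al.\ showed that this makes control intractable even for two alternatives,
and even for single-peaked elections in which bundles consist of voters with
similar preferences.

Since the work of Bartholdi, Tovey, and Trick~\cite{BTT}, a main reason for
proving such results has been the hope that computational hardness protects
elections. The standard objection is that a worst-case reduction only speaks
about the elections that it constructs. Indeed, many $\mathsf{NP}$-hard attacks
turn out to be easy on random inputs; see the survey by Rothe and
Schend~\cite{RS}. For hardness to offer any protection, it should happen with
substantial probability, in an electorate that nobody has designed, that an
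attack exists and the attacker cannot find it.

We show that combinatorial control has this property, under a quasi-polynomial
version of the planted clique hypothesis. Nothing is planted in our elections:
the votes are independent, and the bundles come from a random graph or from the
votes themselves. Our findings can be summarized as follows.
\begin{itemize}
\item Hardness occurs already for majority voting between two alternatives,
with fair-coin votes and Erd\H{o}s--R\'enyi friendships. For suitable
parameters, a constant fraction of the elections can be swung, but not by an
efficient algorithm.
\item Hardness persists when bundles are defined by swap distance and there are
polynomially many alternatives. For the Condorcet rule under impartial culture,
there are parameters for which \emph{almost all} elections can be swung and
every efficient algorithm fails on almost all of them.
\end{itemize}
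The parameters have to be chosen together, and the hard elections are those in
which only nearly optimal campaigns succeed. The gap between what is possible
and what is efficiently achievable is a constant factor, but a small one. We
also show that, for our parameters, it cannot be large.

\medskip\noindent
\emph{Related Work.}
The closest results are those of Bulteau et al.~\cite{BCFNT} and of Kellerhals
et al.~\cite{KKZBC}. The latter prove $\mathsf{W[2]}$-hardness for two
alternatives and symmetric bundles, as well as inapproximability of the number
of bundles. Control through voter groups~\cite{EHH} and through social
influence~\cite{WV,CFGL} has been studied too. All these lower bounds concern
the worst case. For manipulation, there is much evidence that typical instances
are easy~\cite{CS,PR,FKKN}, even at the phase transition~\cite{Wal}. Hardness
beyond the worst case has been obtained by building a one-way function into the
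voting protocol~\cite{EL} and, for rank aggregation, in smoothed models with an
adversary~\cite{XZ}. We know of no earlier hardness result for random instances
of combinatorial control.

Reductions from planted clique usually lead to other problems with a planted
solution~\cite{BR,MW,BB}. For random search problems without one, the evidence
of hardness mostly consists of lower bounds for restricted classes of
algorithms~\cite{Gam}; an exception is the lattice-based work of Vafa and
Vaikuntanathan~\cite{VV}. We compare planted and unplanted distributions
through their likelihood ratio, an idea used by Juels and Peinado~\cite{JP} and
by Achlioptas and Coja-Oghlan~\cite{AC}. We also need hardness amplification
for planted clique, which Hirahara and Shimizu~\cite{HS} developed for
inverse-polynomial success probabilities. Our success probabilities are
quasi-polynomially small, and we use reverse hypercontractivity instead.
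Further borrowed techniques are credited where they appear.

\section{Preliminaries}
Asymptotic notation refers to the number $n$ of unregistered voters. We put
$L:=\ln n$, and $\Ot(\cdot)$ hides powers of $L$. An event holds \emph{with
high probability} (w.h.p.) if it fails with probability $o(1)$, and \emph{with
overwhelming probability} (w.o.p.) if it fails with probability
$\exp(-n^{\Omega(1)})$. The standard normal distribution function is $\Phi$.
Algorithms may be randomized. We describe reductions with real numbers; using
polynomially many bits instead changes all probabilities by exponentially small
amounts.

\paragraph{Elections and Voting Rules.}
Every voter ranks a common set $C$ of alternatives. The \emph{Plurality}
winners are the alternatives with the most first places. The \emph{Condorcet}
rule elects an alternative if, against each other alternative, a strict
majority prefers it. Under \emph{impartial culture}, the rankings are
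independent and uniformly random. An election is \emph{single-peaked} if $C$
can be arranged on a line so that every top segment of every ranking is an
interval.

\paragraph{Bundling Functions.}
A bundling function $\kappa$ gives each unregistered voter $v\in W$ a bundle
$\kappa(v)\subseteq W$ that contains its \emph{leader} $v$. We write
$\kappa(S):=\bigcup_{v\in S}\kappa(v)$. In this paper $\kappa(v)$ is always the
closed neighborhood of $v$ in an undirected \emph{bundling graph}. The
\emph{swap distance} of two voters is the number of pairs of alternatives on
which they disagree. For the \emph{full-$d$} bundling function, two voters are
adjacent if their swap distance is at most~$d$.

\paragraph{Central Problem.}
For a voting rule $\mathcal R$, we consider the search version of Combinatorial
Constructive Control by Adding Voters~\cite{BCFNT}.
\begin{quote}
$\mathcal R$-\CCCAV\\
\textbf{Input:} Registered voters $V$ and unregistered voters $W$ with rankings
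of $C$, a bundling function $\kappa$, an alternative $p\in C$, and a
budget~$k$.\\
\textbf{Task:} Find a \emph{solution}, that is, a set $S\subseteq W$ with
$|S|\le k$ such that $p$ is an $\mathcal R$-winner when $V\cup\kappa(S)$ votes.
\end{quote}

\paragraph{Random Instances.}
We fix a rational constant $0<\gamma\le1/2$, on which hidden constants may
depend, and set
\begin{gather*}
k:=\lceil\gamma^3L\rceil,\qquad t:=\gamma^4,\qquad q:=t/k,\\
\sigma^2:=(1-q)^k\bigl(1-(1-q)^k\bigr),\qquad \Gamma:=\sigma\sqrt{2nkL}.
\end{gather*}
Thus $q\sim\gamma/\ln n$, $\sigma^2\to e^{-t}(1-e^{-t})$, and
$\Gamma=\Theta(\sqrt n\log n)$. A \emph{random society} $(H,s)$ consists of a
bundling graph $H\sim G(n,q)$ on $W$ and independent \emph{weights} $s_v$,
$v\in W$. Either all weights are uniform on $\{-1,1\}$, or all are uniform on
$[-\sqrt3,\sqrt3]$; in both cases they have variance one. We define
\[
\gain(S):=\sum_{v\in\kappa(S)}s_v .
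\]
With two alternatives, $s_v=1$ means that $v$ votes for $p$, and $\gain(S)$ is
the change in $p$'s margin. Continuous weights are needed only for
Theorem~\ref{thm:ic}.

\paragraph{Planted Clique.}
The distribution $G(N,1/2,h)$ arises from $G(N,1/2)$ by turning a uniformly
random set of $h$ vertices into a clique.

\begin{hypothesis}\label{hyp}
There are constants $c_0>0$ and $0<\delta<1/2$ such that every algorithm with
running time $N^{c_0\ln N}$ fails, for all large $N$, to distinguish
$G(N,1/2)$ from $G(N,1/2,\lceil N^\delta\rceil)$ with both error probabilities
at most $1/3$.
\end{hypothesis}

This says that the known $N^{O(\log N)}$-time algorithms are optimal up to the
constant in the exponent. It is a version of the Strongish Planted Clique
Hypothesis of Manurangsi, Rubinstein, and Schramm~\cite{MRS}, which is
supported by sum-of-squares lower bounds~\cite{BHK}. Their formal statement
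excludes time $N^{o(\log N)}$. Ours is slightly stronger, as it posits a
constant $c_0$ and refers to all large $N$.

\paragraph{Probabilistic Tools.}
We use the inequalities of Hoeffding and McDiarmid, and two further facts. The
first consists of the exponential bounds of Bernstein and
Kolmogorov~\cite[Theorem~5.2.2]{Sto}.

\begin{fact}\label{fact:md}
Let $Y$ be a sum of independent variables with mean zero and absolute value
$\Ot(1)$. Let $B=\Omega(\sqrt n)$, and let $x=\Ot(1)$ tend to infinity. If
$\mathrm{Var}\,Y\le B^2$, then $\Pr[Y\ge xB]\le\exp(-(1-o(1))x^2/2)$. If
$\mathrm{Var}\,Y=B^2$, then also $\Pr[Y\ge xB]\ge\exp(-(1+o(1))x^2/2)$.
\end{fact}

The second is Borell's reverse hypercontractive inequality~\cite{Bor}. Our form
follows from \cite[Corollary~3.3]{MORSS}, with both exponents equal to $\eta$,
because $u^\eta\ge u$ for $u\in[0,1]$.

\begin{fact}\label{fact:rhc}
Let $x$ be a uniformly random bit string, and let $y$ arise from $x$ by
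resampling each bit independently with probability $\eta\in(0,1)$. For all
functions $f,f'$ with values in $[0,1]$, we have
$\E[f(x)f'(y)]\ge(\E f\cdot\E f')^{1/\eta}$.
\end{fact}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
Votes & $|C|$ & Bundles & Rules & Hard fraction\\
\hline\hline
impartial culture & $2$ & $G(n,q)$ & both & $\Omega(1)$ [Cor.~\ref{cor:two}]\\
\hline
random single-peaked & $n^{O(1)}$ & full-$d$ & both &
$\Omega(1)$ [Thm.~\ref{thm:sp}]\\
\hline
impartial culture & $n^{O(1)}$ & full-$d$ & Condorcet &
$1-o(1)$ [Thm.~\ref{thm:ic}]\\
\hline
\end{tabular}
\caption{\textbf{Average-case hardness of \textsc{Plurality}-\CCCAV{} and
\textsc{Condorcet}-\CCCAV}, under Hypothesis~\ref{hyp} and for the parameters
given in the statements. The last column is the probability that a solution
exists and a given polynomial-time algorithm does not find one.}
\label{tab}
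\end{table}

\paragraph{Our Contributions.}
We prove unconditionally that the best campaign in a random society gains
$(1+o(1))\Gamma$ (Theorem~\ref{thm:opt}). Our main result
(Theorem~\ref{thm:hard}) is that, under Hypothesis~\ref{hyp} and for small
$\gamma$, there is a constant $\varepsilon>0$ such that gaining
$(1-\varepsilon)\Gamma$ takes time $n^{\Omega(k)}$. Hence the $n^{O(k)}$-time
exhaustive search is optimal up to the constant in the exponent, even on random
inputs. Table~\ref{tab} lists the consequences for elections.

\section{Complexity for Random Friendship Graphs}
In this section we first determine how much a campaign can gain, and then show
that nearly optimal campaigns are hard to find.

It is convenient to separate leaders from followers. We fix $A\subseteq W$ with
$|A|=\lfloor n/L\rfloor$ and put $F:=W\setminus A$. Little is lost by taking
leaders only from $A$, because a uniformly random permutation of $W$ maps any
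given set of at most $k$ voters into $A$ with probability at least
\begin{equation}\label{eq:perm}
(2L)^{-k}=\exp(-o(L^2)).
\end{equation}
For $i\in A$ and $v\in F$, let $x_{iv}\in\{0,1\}$ indicate the edge $iv$, and
let $\chi_{iv}:=(x_{iv}-q)/\sqrt{q(1-q)}$. We call $(x_{iv})_{v\in F}$ the
\emph{row} of $i$ and $x_{\cdot v}:=(x_{iv})_{i\in A}$ the \emph{column} of
$v$. For a function $\psi$ of a column, define
\[
D(\psi):=\frac1{\sqrt{2nkL}}\sum_{v\in F}s_v\,\psi(x_{\cdot v}).
\]
Norms and inner products of such functions refer to a random column, and we
drop the index $v$ when we write them down. By Fact~\ref{fact:md}, if
$|\psi|=\Ot(1)$, $\|\psi\|\le b$, and $b,y=\Theta(1)$, then
\begin{equation}\label{eq:tail}
\Pr[D(\psi)\ge y]\le\exp\bigl(-(y^2/b^2-o(1))kL\bigr).
\end{equation}
For $S\subseteq A$ with $|S|\le k$, the centered and scaled indicator of being
mobilized by $S$ is
\[
f_S:=\frac1\sigma\Bigl((1-q)^{|S|}-\prod_{i\in S}(1-x_i)\Bigr).
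\]
Its squared norm is $(1-q)^{|S|}(1-(1-q)^{|S|})/\sigma^2$, which increases with
$|S|$ and equals one for $|S|=k$.

\begin{lemma}\label{lem:gain}
For each constant $\eta>0$, with probability $1-\exp(-\Omega(L^2))$, every
$S\subseteq A$ with $|S|\le k$ satisfies $|\gain(S)/\Gamma-D(f_S)|\le\eta$.
\end{lemma}

\begin{proof}
We have
\[
\gain(S)=\Gamma D(f_S)+\bigl(1-(1-q)^{|S|}\bigr)\sum_{v\in F}s_v
+\sum_{v\in A\cap\kappa(S)}s_v .
\]
Condition on $H$. By Hoeffding's inequality, the first sum exceeds
$\eta\Gamma/2$ in absolute value with probability $\exp(-\Omega(L^2))$. The
second sum does so with probability $\exp(-\Omega(L^3))$, and there are only
$\exp(O(L^2))$ sets $S$.
\end{proof}

\subsection{The Largest Possible Gain}
The lower bound in the next theorem combines a truncated second-moment estimate
with concentration, following Frieze's approach to the independence number of
random graphs~\cite{Fri}.

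\begin{theorem}\label{thm:opt}
For each constant $\eta>0$, w.h.p.\ a random society satisfies
\[
(1-\eta)\Gamma\le\max_{S\subseteq W,\ |S|\le k}\gain(S)\le(1+\eta)\Gamma .
\]
\end{theorem}

\begin{proof}
It suffices to prove the bounds for $\eta<1$ and with $O(\eta)$ in place of
$\eta$. By \eqref{eq:tail}, Lemma~\ref{lem:gain}, and a union bound over at
most $n^k$ sets, the probability that some $S\subseteq A$ of size at most $k$
gains more than $(1+2\eta)\Gamma$ is $\exp(-\Omega(L^2))$. By symmetry
and~\eqref{eq:perm}, the same holds for subsets of $W$.

For the lower bound, consider sets $S\subseteq A$ of size exactly $k$. For
$J\subseteq S$ with $|J|=j$, the conditional expectation of $f_S$ given
$(x_i)_{i\in J}$ is $\bar f_J:=(1-q)^{k-j}f_J$. By convexity in $j$,
\[
\langle f_S,\bar f_J\rangle=\|\bar f_J\|^2=
\varrho_j:=\frac{(1-q)^{-j}-1}{(1-q)^{-k}-1}\le\frac jk .
\]
Call $S$ \emph{good} if $D(f_S)\ge1$ and $D(\bar f_J)\le\varrho_{|J|}+\eta$ for
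all $J\subseteq S$. By Fact~\ref{fact:md}, the first condition has probability
$\exp(-(1+o(1))kL)$. If it holds and $J$ violates the second condition, then
\[
D(f_S+\eta\bar f_J)\ge1+\eta\varrho_j+\eta^2,\quad\text{whereas}\quad
\|f_S+\eta\bar f_J\|\le1+\eta\varrho_j+\eta^2/2 .
\]
By \eqref{eq:tail}, this has probability at most $\exp(-(1+\eta^2/5)kL)$. There
are $2^k$ sets $J$, so $S$ is good with probability $\exp(-(1+o(1))kL)$. The
number $Y$ of good sets therefore satisfies $\E Y\ge\exp(-o(L^2))$.

Let $S\cap S'=J$. The functions $f_S-\bar f_J$, $f_{S'}-\bar f_J$, and
$\bar f_J$ are orthogonal, so their sum $\psi$ has $\|\psi\|^2=2-\varrho_j$. If
$S$ and $S'$ are both good, then $D(\psi)\ge2-\varrho_j-\eta$.
Using~\eqref{eq:tail} again,
\[
\E Y^2\le\sum_{j=0}^k n^{2k-j}\exp\bigl(-(2-\varrho_j-2\eta-o(1))kL\bigr)
\le\exp\bigl((2\eta+o(1))kL\bigr).
\]
Let $X:=\max_S D(f_S)$. Since $\Pr[X\ge1]\ge(\E Y)^2/\E Y^2$ for every $\eta$,
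we get $\Pr[X\ge1]\ge\exp(-o(L^2))$.

Changing the weight and the column of one follower changes $X$ by
$O(1/\sqrt{nkL})$. McDiarmid's inequality gives
$\Pr[|X-\E X|\ge\eta]\le\exp(-\Omega(L^2))$. Hence $\E X\ge1-\eta$ for large
$n$, and $X\ge1-2\eta$ w.h.p. Lemma~\ref{lem:gain} completes the proof.
\end{proof}

\subsection{Finding a Nearly Optimal Campaign}
A good campaign profits in two ways: its leaders have unusually many supporters
among their friends, and the friends whom they share are unusually often
opponents. We show that the first effect confines a nearly optimal campaign to
a pool of $r=n^{\Theta(t)}$ strong leaders. The second effect then forces it to
solve a dense-submatrix problem within this pool, almost optimally. We use the
parameters
\begin{gather*}
a:=\sqrt{t/(e^t-1)},\qquad \beta:=a\sqrt{2\gamma},\qquad \zeta:=t^2/100,\\
h:=\lceil(1-\zeta)k\rceil,\qquad \theta:=n^{-a^2-3\zeta},\qquad
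r:=\lceil\theta n\rceil .
\end{gather*}
Comparing power series gives, for large $n$,
\begin{equation}\label{eq:num}
n^{t/3}\le r\le n^{1-a^2}\le n^{t/2}
\qquad\text{and}\qquad 0\le1-a^2-\frac{a^2t}2\le\frac{t^2}6 .
\end{equation}
We measure the two effects, for a leader $i$ and for a set $T$ of leaders, by
\[
z_i:=\frac1{\sqrt n}\sum_{v\in F}s_v\chi_{iv},\qquad
Q(T):=-\frac1{\sqrt n}\sum_{v\in F}s_v\sum_{\{i,j\}\subseteq T}
\chi_{iv}\chi_{jv},
\]
where $\{i,j\}$ ranges over two-element subsets. We call $T$ \emph{dense} if
$|T|=h$ and $Q(T)\ge(\beta-\zeta)\binom h2$.

\begin{lemma}\label{lem:shape}
There are constants $\varepsilon_1,c_1>0$, depending only on $\gamma$, such
that the following holds with probability at least $1-\exp(-c_1L^2)$ for large
$n$. Every $S\subseteq A$ with $|S|\le k$ and
$\gain(S)\ge(1-\varepsilon_1)\Gamma$ contains a dense set $T$ such that
$|z_i/\sqrt{2L}-a|\le\zeta$ for all $i\in T$.
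\end{lemma}

\begin{proof}
Write $\varepsilon$ for $\varepsilon_1$. The \emph{test functions} of $S$ are
\[
k^{-1/2}\sum_{i\in S}\pm\chi_i
\qquad\text{and}\qquad
\pm k^{-1}\sum_{\{i,j\}\subseteq T}\chi_i\chi_j\quad(T\subseteq S),
\]
with all choices of signs. There are at most $3\cdot2^k$ of them, including
zero, and their norms are at most one. By \eqref{eq:tail} and a union bound,
with probability $1-\exp(-\Omega(L^2))$ we have
\begin{equation}\label{eq:test}
D(f_S+\sqrt\varepsilon\,\varphi)\le
\|f_S+\sqrt\varepsilon\,\varphi\|+\varepsilon
\end{equation}
for all $S$ and all their test functions $\varphi$. We assume this, and also
the conclusion of Lemma~\ref{lem:gain} for $\eta=\varepsilon$.

Let $\gain(S)\ge(1-\varepsilon)\Gamma$, so that $D(f_S)\ge1-2\varepsilon$. The
norm in \eqref{eq:test} is at most
$1+\sqrt\varepsilon\langle f_S,\varphi\rangle+\varepsilon/2$.
Applying~\eqref{eq:test} to $\varphi$ and to $-\varphi$ yields
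\begin{equation}\label{eq:close}
|D(\varphi)-\langle f_S,\varphi\rangle|\le4\sqrt\varepsilon .
\end{equation}

Let $o_\varepsilon(1)$ denote quantities that vanish when first $n\to\infty$
and then $\varepsilon\to0$. For $\varphi=0$, inequality \eqref{eq:test} gives
$\|f_S\|\ge1-3\varepsilon$. Since $e^{-u}(1-e^{-u})$ is strictly increasing on
$[0,t]$, this forces $|S|=(1-o_\varepsilon(1))k$. Hence, for distinct
$i,j\in S$,
\begin{align*}
\langle f_S,\chi_i\rangle&=\frac{(1-q)^{|S|}}\sigma\sqrt{\frac q{1-q}}
=\frac{a+o_\varepsilon(1)}{\sqrt k},\\
\langle f_S,-\chi_i\chi_j\rangle&=\frac{(1-q)^{|S|}}\sigma\cdot\frac q{1-q}
=\frac{a\sqrt t+o_\varepsilon(1)}k .
\end{align*}
For the first kind of test function, \eqref{eq:close} now says that
$k^{-1}\sum_{i\in S}|z_i/\sqrt{2L}-a|=o_\varepsilon(1)$. So, for small
$\varepsilon$, there is a set $T\subseteq S$ of $h$ leaders with
$|z_i/\sqrt{2L}-a|\le\zeta$. For the second kind, \eqref{eq:close} gives
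\[
Q(T)=\binom h2\bigl(a\sqrt t+o_\varepsilon(1)\bigr)\sqrt{2L/k}
=\binom h2\bigl(\beta+o_\varepsilon(1)\bigr),
\]
so $T$ is dense if $\varepsilon$ is small.
\end{proof}

Next we isolate the pool of strong leaders. Given the weights $(s_v)_{v\in F}$,
an \emph{ordinary row} has independent entries with mean $q$. A \emph{strong
row} has independent entries with means
\[
q_v:=q+a\,s_v\sqrt{2q(1-q)L/n}.
\]
Let $P$ be the joint distribution of these weights and of $r$ conditionally
independent strong rows. For strong rows, $\chi_{iv}$ and $Q(T)$ are defined by
the same formulas as before, centered at $q$. We say that an algorithm is an
\emph{$\varepsilon$-attacker} for a given $n$ if, on a random society, it finds
a set of size at most $k$ and gain at least $(1-\varepsilon)\Gamma$ with
probability at least $n^{-\varepsilon L}$.

\begin{lemma}\label{lem:pool}
Let $0<\varepsilon<\min\{\varepsilon_1,c_1,\zeta\gamma^3/2\}$ and let $n$ be
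large. With one call to an $\varepsilon$-attacker and polynomial additional
time, one can find a dense set in a sample from $P$ with probability at least
$\exp(-7\zeta kL)$.
\end{lemma}

\begin{proof}
The likelihood ratio of a strong row with respect to an ordinary row is
\[
\Lambda(x)=\prod_{v\in F}\bigl(1+a\,s_v\chi_v\sqrt{2L/n}\bigr).
\]
Let $\vartheta(x):=\theta\Lambda(x)$ if this number is at most one, and
$\vartheta(x):=0$ otherwise. We generate the row of each $i\in A$ independently
as follows.
\begin{enumerate}
\item[(i)] With probability $\theta$, take the next unused input row $x$. If
$\theta\Lambda(x)\le1$, give this row to $i$ and \emph{mark} $i$.
\item[(ii)] If $i$ is not marked, draw ordinary rows $x$, accepting each with
probability $1-\vartheta(x)$, and give the first accepted row to $i$.
\end{enumerate}
The expected number of input rows used is at most $r/L$, and each draw in (ii)
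is accepted with probability at least $1-\theta$. Thus, w.o.p., $r$ input rows
and $n$ draws per leader suffice, and we may analyze the procedure without
these limits.

Given the weights, if $x$ has probability $u$ as an ordinary row, then $i$
receives $x$ and is marked with probability $u\vartheta(x)$, and receives $x$
unmarked with probability $u(1-\vartheta(x))$. So the generated rows are
independent ordinary rows. Moreover, given all rows and weights, the leaders
are marked independently, a leader with row $x$ with probability
$\vartheta(x)$. We draw all remaining edges and weights afresh and obtain a
random society.

We run the attacker on a randomly relabeled copy of this society.
By~\eqref{eq:perm}, it succeeds with a subset of $A$ with probability at least
$\exp(-(\varepsilon+o(1))L^2)$. As $\varepsilon<c_1$, the same bound holds for
the event that its output contains a set $T$ as in Lemma~\ref{lem:shape}. We
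find such a set by trying all $2^k=n^{O(1)}$ subsets.

By Hoeffding's inequality, w.o.p.\ every $i\in A$ satisfies
$\sum_{v\in F}s_v^2\chi_{iv}^2=(1+o(1))n$. Expanding the logarithm, its row $x$
then has
\[
\ln\Lambda(x)=a\sqrt{2L}\,z_i-(a^2+o(1))L .
\]
For $i\in T$ this lies between $(a^2-3\zeta)L$ and $(a^2+3\zeta)L$, and so
$\vartheta(x)\ge n^{-6\zeta}$. The set $T$ was chosen without looking at the
marks. Hence, with conditional probability at least $\exp(-6\zeta kL)$, all its
members are marked, and their rows form a dense set of input rows. The claim
follows since $\varepsilon L^2\le\zeta kL/2$.
\end{proof}

We now turn an algorithm for this unplanted problem into one for a planted
problem. Let $\mu:=\beta\sqrt{2\pi(1-q)}$. In the \emph{planted submatrix
problem}, a uniformly random $h$-element set $T^*\subseteq\{1,\dots,r\}$ is
hidden. The input consists of independent variables $Z_{ij}$, $j<i\le r$, with
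distribution $\Nor(\mu,1)$ if $i,j\in T^*$ and $\Nor(0,1)$ otherwise. The task
is to find $T^*$. The linear map in the next proof follows the Gaussian
rotations of Brennan and Bresler~\cite{BB}; here it is chosen adaptively, one
row at a time.

\begin{lemma}\label{lem:plant}
Let $n$ be large. With one call to an algorithm that finds a dense set in a
sample from $P$ with probability at least $\exp(-7\zeta kL)$, and polynomial
additional time, one can solve the planted submatrix problem with probability
at least $\exp(-t^2kL)$.
\end{lemma}

\begin{proof}
We draw the weights and construct rows $i=1,\dots,r$ in this order. For row
$i$, draw independent bits $b_{iv}$ with means $2q_v$. Let $U_i$ be the matrix
with entries
\[
(U_i)_{vj}:=-\frac{s_vb_{iv}\chi_{jv}}{2\sqrt{qn}}\qquad(v\in F,\ j<i).
\]
If its operator norm exceeds one, abort. Otherwise put
\[
y_i:=U_i\,(Z_{ij})_{j<i}+(I-U_iU_i^{\top})^{1/2}\xi_i ,
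\]
where $\xi_i$ is a fresh standard normal vector. Let $x_{iv}:=1$ if $b_{iv}=1$
and $y_{iv}>0$, and $x_{iv}:=0$ otherwise. At the end, run the given algorithm
on these rows and return its output.

\smallskip
\emph{The distribution of the rows.} Fix $T^*=T$. Given the weights, the
earlier rows, and the bits $b_{iv}$, the vector $y_i$ is normal with identity
covariance. So the entries $x_{iv}$ are conditionally independent, with means
$b_{iv}\Phi(\lambda_{iv})$, where $\lambda_{iv}:=0$ for $i\notin T$ and
\[
\lambda_{iv}:=-\frac{\mu s_v}{2\sqrt{qn}}\sum_{j\in T,\ j<i}\chi_{jv}
=\Ot(n^{-1/2})\qquad\text{for }i\in T.
\]
Let $P_T$ be the distribution obtained by always following this rule, without
aborting. Under $P_T$, the data of different followers are independent. Given
$s_v$ and the earlier entries of its column, $x_{iv}$ has mean
$2q_v\Phi(\lambda_{iv})=q+\Ot(n^{-1/2})$. Thus each entry of $U_i^\top U_i$ is
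a sum of $|F|$ independent terms of size $\Ot(1/n)$, and its expectation is
within $\Ot(n^{-1/2})$ of the corresponding entry of $\frac{|F|}{2n}I$. By
Hoeffding's inequality and \eqref{eq:num}, w.o.p.\ all $i$ satisfy
$\|U_i\|^2\le1/2+rn^{-1/4}<1$. Hence our rows can be coupled with $P_T$ so that
they agree w.o.p.

\smallskip
\emph{The likelihood ratio.} As a distribution of weights and rows, $P_T$ has
the density
\[
\Lambda_T=\prod_{v\in F}\prod_{i\in T}(1+e_{iv}),\qquad
e_{iv}:=\bigl(2\Phi(\lambda_{iv})-1\bigr)\frac{x_{iv}-q_v}{1-q_v},
\]
with respect to $P$. Since
$2\Phi(\lambda)-1=\sqrt{2/\pi}\,\lambda+O(|\lambda|^3)$, the choice of $\mu$
gives
\begin{equation}\label{eq:e}
e_{iv}=-\frac\beta{\sqrt n}\,s_v\chi_{iv}\sum_{j\in T,\ j<i}\chi_{jv}
+\Ot(1/n).
\end{equation}
Under $P$ and given the weights, the $\chi_{iv}$ are independent, with means
$\Ot(n^{-1/2})$ and second moments $1+\Ot(n^{-1/2})$. Consequently
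\[
\E_PQ(T)=o(1),\qquad \E_Pe_{iv}=0,\qquad
\sum_{i,v}\E_Pe_{iv}^2\le\beta^2\binom h2+o(1).
\]
Expanding the logarithm shows that
$\E_P\ln\Lambda_T\ge-\frac{\beta^2}2\binom h2-o(1)$. By \eqref{eq:e}, the
difference $\ln\Lambda_T-\beta Q(T)$ is a sum over $v$ of independent terms of
size $\Ot(1/n)$. By Hoeffding's inequality, it is w.o.p.\ within $1/2$ of its
expectation, simultaneously for all $T$. In that case every dense set $T$
satisfies
\[
\ln\Lambda_T\ge\Bigl(\frac{\beta^2}2-\beta\zeta\Bigr)\binom h2-1
\ge\Bigl(\frac{a^2t}2-2\zeta\Bigr)kL ,
\]
where we used $\beta^2k=(2a^2t+o(1))L$.

\smallskip
\emph{The success probability.} Up to an additive error of
$\exp(-n^{\Omega(1)})$, we return $T^*$ with probability
\begin{align*}
&\binom rh^{-1}\sum_T\E_P\bigl[\Lambda_T\cdot
\mathbf 1[\text{the algorithm outputs }T]\bigr]\\
&\qquad\ge\exp\Bigl(-\bigl(1-a^2-\tfrac{a^2t}2+9\zeta+o(1)\bigr)kL\Bigr).
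\end{align*}
By \eqref{eq:num}, this is at least $\exp(-t^2kL/2)$, which proves the lemma.
\end{proof}

Guessing $T^*$ succeeds with probability $\exp(-\Theta(t)kL)$, so an attacker
improves the exponent by a factor of order $t$. The resulting probability is
still quasi-polynomially small. The next lemma shows that this is enough.

\begin{lemma}\label{lem:amp}
Under Hypothesis~\ref{hyp}, there is a constant $c_2>0$ with the following
property. Let $2\ln r\le h=O(\ln r)$. For all large $r$, an algorithm with
running time $\exp(c_2\ln^2r)$ outputs the planted clique of $G(r,1/2,h)$ with
probability less than $\exp(-c_2\ln^4r/h^2)$. This holds even if it receives
$O(\log r)$ bits of advice that depend only on $r$.
\end{lemma}

\begin{proof}
Choose $c_2<1$ with $5\sqrt{c_2}\le c_0$, and write $\ell:=\ln r$. Suppose that
an algorithm has success probability $u\ge\exp(-c_2\ell^4/h^2)$ for infinitely
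many $r$. By permuting the vertices at random, we may assume that this
probability is the same for every planted set $T$.

Let $\eta:=\sqrt{c_2}\,\ell^2/h^2$, which is less than one and bounded away
from zero. A \emph{trial} resamples each vertex pair of the input graph
independently with probability $\eta$ and runs the algorithm on the result. The
set $T$ remains a clique with probability at least
$\exp(-\eta h^2)=\exp(-\sqrt{c_2}\,\ell^2)$. Let $x$ and $y$ describe all other
pairs before and after resampling. Let $f'(y)$ be the probability that the
algorithm outputs $T$, given $y$ and given that $T$ is a clique. Then
$\E f'=u$. Apply Fact~\ref{fact:rhc} with $f$ the indicator of
\[
\bigl\{x:\ \E[f'(y)\mid x]<(u/10)^{1/\eta}\bigr\}.
\]
It shows that this set has probability less than $1/10$. For every other $x$, a
trial outputs $T$ with probability $\Omega(\exp(-2\sqrt{c_2}\,\ell^2))$. So
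$\lceil\exp(3\sqrt{c_2}\,\ell^2)\rceil$ trials produce a list that contains $T$
with probability at least $0.9-o(1)$.

Now consider a graph on $N$ vertices, where $\lfloor N^{1-\delta}\rfloor=r$;
such an $N$ exists for every $r$. Choose $r\cdot h!=\exp(o(\ell^2))$
independent random $r$-element vertex sets, and compute a list for each induced
subgraph. Accept if some listed set of $h$ vertices has at least $N^\delta/2$
common neighbors in the whole graph.

Suppose that a clique of size $\lceil N^\delta\rceil$ is planted. Each chosen
set meets it in exactly $h$ vertices with probability $(e^{-1}+o(1))/h!$. So,
with probability $1-o(1)$, some set does, and the first such set induces a
random graph with a planted $h$-clique. We therefore accept with probability at
least $0.9-o(1)$. In $G(N,1/2)$, the number of common neighbors of $h$ fixed
vertices is binomial with mean at most $N2^{-h}=o(N^\delta)$. It reaches
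$N^\delta/2$ with probability at most $2^{-N^\delta/2}$, so with probability
$1-o(1)$ no set of $h$ vertices passes the test.

The last argument does not depend on how the lists were produced. We can thus
try all advice strings and all admissible values of $h$. The total time is
$\exp((3\sqrt{c_2}+c_2+o(1))\ell^2)\le N^{c_0\ln N}$, contradicting
Hypothesis~\ref{hyp}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:hard}
Assume Hypothesis~\ref{hyp}. For every sufficiently small rational $\gamma>0$
there is a constant $\varepsilon>0$ such that the following holds for every
algorithm with running time $n^{\varepsilon\ln n}$ and all large $n$. On a
random society, the algorithm finds a set $S$ with $|S|\le k$ and
$\gain(S)\ge(1-\varepsilon)\Gamma$ with probability less than
$n^{-\varepsilon\ln n}$.
\end{theorem}

\begin{proof}
Choose $\varepsilon$ as in Lemma~\ref{lem:pool}, and also less than
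$c_2t^2/10$. Suppose that the algorithm is an $\varepsilon$-attacker for
infinitely many $n$. By Lemmas~\ref{lem:pool} and~\ref{lem:plant}, for these
$n$ we can solve the planted submatrix problem with probability at least
$\exp(-t^2kL)$.

We apply this to a graph from $G(r,1/2,h)$, converting bits into normal
variables by truncation as in Ma and Wu~\cite{MW}. In this paragraph, densities
and expectations refer to $z\sim\Nor(0,1)$. Let $R(z):=e^{\mu z-\mu^2/2}$ be
the density of $\Nor(\mu,1)$, and let
\[
w(z):=\min\{R(z),3/2\}+1-\E\min\{R,3/2\}.
\]
Then $\E w=1$. As $\mu^2\le4\pi\gamma$, we have $0<w\le2$ for small $\gamma$.
Draw $Z_{ij}$ with density $w$ if $ij$ is an edge, and with density $2-w$
otherwise. Given the planted set, the $Z_{ij}$ are independent. They have
density $w$ inside this set and are standard normal elsewhere. Since $R(z)>3/2$
implies $z>0.4/\mu$, for small $\gamma$ we have
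\[
\E[R^2/w]\le1+\sqrt{\E R^4\cdot\Pr[R>3/2]}
\le1+e^{3\mu^2-0.04/\mu^2}\le1+\gamma^5 .
\]
By the Cauchy--Schwarz inequality, an event of probability $u$ in the planted
submatrix problem has probability at least $u^2(1+\gamma^5)^{-h^2/2}$ for our
variables. We have $\gamma^5h^2/2\le t^2kL$. So we find the planted clique with
probability at least
\[
\exp(-3t^2kL)\ge\exp(-4\gamma^{11}L^2).
\]

By \eqref{eq:num}, we have $2\ln r\le h=O(\ln r)$, and the running time
$n^{\varepsilon L}+n^{O(1)}$ is at most $\exp(c_2\ln^2r)$. The number $n$ can
be supplied as advice. As $\ln r\ge\gamma^4L/3$ and $h\le2\gamma^3L$,
Lemma~\ref{lem:amp} bounds the success probability by
$\exp(-c_2\gamma^{10}L^2/324)$. The constant $c_2$ does not depend on $\gamma$,
and we have a contradiction whenever $\gamma<c_2/1296$.
\end{proof}

\subsection{Elections with Two Alternatives}
For the rest of the paper, $\gamma$ and $\varepsilon$ are as in
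Theorem~\ref{thm:hard}. Let $C=\{p,g\}$, let there be $\lceil\Gamma^2\rceil$
registered and $n$ unregistered voters, and let each voter choose her favorite
by a fair coin. The bundling graph is $G(n,q)$. Let $\Delta$ be the lead of $g$
among the registered voters. We call the election \emph{critical} if
\[
(1-\varepsilon)\Gamma\le\Delta\le(1-\varepsilon/2)\Gamma .
\]

\begin{corollary}\label{cor:two}
Assume Hypothesis~\ref{hyp}. The election above is critical with probability
$\Omega(1)$. Conditioned on this event, both \textsc{Plurality}-\CCCAV{} and
\textsc{Condorcet}-\CCCAV{} have a solution w.h.p., but every polynomial-time
algorithm finds one with probability $n^{-\Omega(\log n)}$.
\end{corollary}

\begin{proof}
By the central limit theorem, the probability of being critical tends to
$\Phi(1-\varepsilon/2)-\Phi(1-\varepsilon)>0$. This event is independent of the
random society formed by $W$. A set of at most $k$ leaders is a solution if its
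gain is at least $\Delta$ (for Plurality) or $\Delta+1$ (for Condorcet), and
only then. So Theorem~\ref{thm:opt} provides a solution. An algorithm that
finds one with larger probability would contradict Theorem~\ref{thm:hard},
because we can draw the registered voters ourselves.
\end{proof}

The proof of Theorem~\ref{thm:opt} uses only that $k=\Theta(L)$ and that $kq$
tends to a constant in $(0,1/2)$. Applying it to a slightly smaller budget
shows that, w.h.p., a critical election can even be swung with
$(1-\varepsilon')k$ bundles, for some constant $\varepsilon'>0$. Thus the
attacker fails although her budget exceeds the optimum by a constant factor.
Note also that only the search is hard. Comparing $\Delta$ with $\Gamma$
decides the existence of a solution correctly w.h.p.

The constant $\varepsilon$ is necessarily small. By the following observation,
it is at most $1-a\le\gamma^4/2$.

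\begin{observation}\label{obs:greedy}
W.h.p., the set $S$ of the $k$ leaders in $A$ with the largest values $z_i$ has
gain at least $(a-o(1))\Gamma$.
\end{observation}

\begin{proof}
Fix $\eta\in(0,1)$. Given the weights, the $z_i$ are independent, so by
Fact~\ref{fact:md}, w.h.p.\ at least $k$ of them exceed $(1-\eta)\sqrt{2L}$.
Then $\varphi:=k^{-1/2}\sum_{i\in S}\chi_i$ satisfies $D(\varphi)\ge1-\eta$. As
in \eqref{eq:test}, a union bound over all sets shows that w.h.p.\
$D(\varphi-\sqrt\eta f_S)\le\|\varphi-\sqrt\eta f_S\|+\eta$. Hence
$D(f_S)\ge\langle f_S,\varphi\rangle-3\sqrt\eta=a-3\sqrt\eta-o(1)$, and
Lemma~\ref{lem:gain} applies.
\end{proof}

\section{Single-Peaked and Impartial Culture Elections}
In this section we turn to full-$d$ bundling functions, so that the votes are
the only source of randomness. Random geometric graphs of high dimension are
statistically close to Erd\H{o}s--R\'enyi graphs~\cite{BDER}. We need an
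algorithmic version of this phenomenon, which produces the points from the
graph. Its proof uses Lindeberg's replacement method. Let $\tau$ satisfy
$1-\Phi(\tau)=q$.

\begin{lemma}\label{lem:embed}
Let $\xi$ be uniform on $\{-1,1\}$ or on $[-\sqrt3,\sqrt3]$, and let $M=n^K$
for an integer constant $K\ge16$. Given $H\sim G(n,q)$, one can compute in
polynomial time vectors $\xi_v\in\mathbb R^M$, $v\in W$, such that:
\begin{enumerate}
\item[(i)] their joint distribution is within total variation distance $o(1)$
of that of $nM$ independent copies of $\xi$, and
\item[(ii)] w.h.p., for all $v\ne w$, the number
$\langle\xi_v,\xi_w\rangle/\sqrt M$ is at least $\tau+n^{-3}$ if $vw$ is an
edge of $H$, and at most $\tau-n^{-3}$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $Z_{vw}$ from $\Nor(0,1)$, conditioned on being at least $\tau$ for edges
and less than $\tau$ for non-edges. Unconditionally, these variables are
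independent and standard normal. We construct the vectors one by one, drawing
the first directly. For a later voter $v$, define vectors and matrices indexed
by the voters $w<v$:
\[
u_j:=\frac{(\xi_{wj})_{w<v}}{\sqrt M},\qquad
\Sigma_j:=n^{-6}I+\sum_{j'>j}u_{j'}u_{j'}^\top,\qquad
R_0:=\Sigma_0^{1/2}(Z_{vw})_{w<v}.
\]
Given the earlier vectors, $R_0\sim\Nor(0,\Sigma_0)$. For $j=1,\dots,M$, let
$R\sim\Nor(0,\Sigma_j)$ be independent of $\xi$. Draw $\xi_{vj}$ from the
conditional distribution of $\xi$ given $\xi u_j+R=R_{j-1}$, and put
$R_j:=R_{j-1}-\xi_{vj}u_j$. This conditional distribution is one-dimensional
and explicit, so it can be sampled efficiently.

If $R_{j-1}$ were distributed as $\xi u_j+R$, then $(\xi_{vj},R_j)$ would be
distributed exactly as the independent pair $(\xi,R)$. On the other hand,
$\Nor(0,\Sigma_{j-1})$ is the distribution of $\xi'u_j+R$ for a standard normal
$\xi'$. After a linear change of variables, these two distributions differ in a
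single independent coordinate. There, a standard normal variable is shifted by
$\alpha\xi$ or by $\alpha\xi'$, where
\[
\alpha^2=u_j^\top\Sigma_j^{-1}u_j\le3n^7/M .
\]
The first three moments of $\xi$ and $\xi'$ agree, and the fourth derivative of
the normal density is integrable. By Taylor's theorem, the total variation
distance is $O(\alpha^4)$. By induction on $j$, given the earlier vectors,
$(\xi_v,R_M)$ is within distance $O(n^{14}/M)=O(n^{-2})$ of $M$ independent
copies of $\xi$ together with an independent $\Nor(0,n^{-6}I)$ vector. Summing
over $v$ proves (i).

By construction, $(\langle\xi_v,\xi_w\rangle/\sqrt M)_{w<v}=R_0-R_M$. W.h.p.,
for all $v$, the entries of $R_M$ are $\Ot(n^{-3})$. By (i) and Hoeffding's
inequality, the entries of $\Sigma_0-I$ are w.h.p.\ $O(n^{-6})$, and then
$\|\Sigma_0^{1/2}-I\|=O(n^{-5})$. Hence w.h.p.\ all pairs satisfy
$\langle\xi_v,\xi_w\rangle/\sqrt M=Z_{vw}+\Ot(n^{-3})$. Finally, w.h.p.\ no
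$Z_{vw}$ is within $n^{-5/2}$ of $\tau$. This proves (ii).
\end{proof}

Our first application uses the kind of rankings with which Bulteau et
al.~\cite{BCFNT} proved worst-case hardness for single-peaked elections. Let
$M:=n^{16}$. Every voter starts from the ranking
\[
p\succ g\succ c_1\succ\bar c_1\succ\dots\succ c_M\succ\bar c_M
\]
and swaps each of the pairs $\{p,g\},\{c_1,\bar c_1\},\dots,\{c_M,\bar c_M\}$
independently with probability $1/2$. Every such election is single-peaked on
the line $\bar c_M,\dots,\bar c_1,p,g,c_1,\dots,c_M$. As before, there are
$\lceil\Gamma^2\rceil$ registered and $n$ unregistered voters, and being
critical is defined through the lead of $g$ over $p$.

\begin{theorem}\label{thm:sp}
Assume Hypothesis~\ref{hyp}, and consider this random single-peaked election
with the full-$d$ bundling function for $d:=\lfloor(M-\tau\sqrt M)/2\rfloor$.
It is critical with probability $\Omega(1)$. Conditioned on this event, both
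\textsc{Plurality}-\CCCAV{} and \textsc{Condorcet}-\CCCAV{} have a solution
w.h.p., but every polynomial-time algorithm finds one with probability $o(1)$.
\end{theorem}

\begin{proof}
Take a random society $(H,s)$ with weights $\pm1$, and apply
Lemma~\ref{lem:embed} to $H$ with $\xi$ uniform on $\{-1,1\}$. Let $s_v$
determine how $v$ ranks $\{p,g\}$, and let $\xi_{vj}$ determine how she ranks
$\{c_j,\bar c_j\}$. Draw the registered voters afresh. By (i), the resulting
election is within total variation distance $o(1)$ of the one in the theorem.

The swap distance of $v$ and $w$ differs from
$(M-\langle\xi_v,\xi_w\rangle)/2$ by at most one. So, by (ii), the full-$d$
bundling graph equals $H$ w.h.p. All voters rank $p$ and $g$ on top, so under
both rules only the contest between these two matters. The claims follow from
Corollary~\ref{cor:two}.
\end{proof}

In our second application, every voter ranks all alternatives uniformly at
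random. With many rivals, the deficit of $p$ is concentrated, and this makes
almost every election hard.

\begin{theorem}\label{thm:ic}
Assume Hypothesis~\ref{hyp}. Let $K$ be a sufficiently large integer constant
and $M:=n^K$. Consider an impartial culture election with $M+1$ alternatives,
$n$ unregistered voters, budget $k$, and the full-$d$ bundling function, where
\[
|V|:=\Bigl\lceil\frac{(1-\varepsilon/2)^2\Gamma^2}{4KL}\Bigr\rceil
=\Theta(n\log n),\qquad
d:=\Bigl\lfloor\frac12\binom M2-\frac{(M-1)\tau\sqrt M}6\Bigr\rfloor .
\]
Then \textsc{Condorcet}-\CCCAV{} has a solution w.h.p., but every
polynomial-time algorithm finds one with probability $o(1)$.
\end{theorem}

\begin{proof}
Let $C=\{p,c_1,\dots,c_M\}$. We generate impartial culture by giving each voter
$v$ independent utilities $s_v$ for $p$ and $\xi_{vj}$ for $c_j$, all uniform
on $[-\sqrt3,\sqrt3]$. Starting from a random society $(H,s)$ with continuous
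weights, Lemma~\ref{lem:embed} produces such utilities for $W$, up to total
variation distance $o(1)$. The registered voters are drawn afresh. We may
therefore treat all utilities as independent when we prove that an event
determined by them holds w.h.p.

\smallskip
\emph{The bundles.} Fix $v\ne w$. For $j<j'$, the variables
\[
\mathrm{sgn}(\xi_{vj}-\xi_{vj'})\,\mathrm{sgn}(\xi_{wj}-\xi_{wj'})
-\frac{\xi_{vj}\xi_{wj}+\xi_{vj'}\xi_{wj'}}3
\]
are bounded, and have mean zero given the utilities of $c_j$ alone or of
$c_{j'}$ alone. So they are pairwise uncorrelated. By Chebyshev's inequality,
their sum is w.h.p.\ $O(n^2M)$ for all $v,w$. The pairs involving $p$ add at
most $M$ to a swap distance. Hence the swap distance of $v$ and $w$ is
\[
\frac12\binom M2-\frac{M-1}6\langle\xi_v,\xi_w\rangle+O(n^2M).
\]
Since $n^2M=o(n^{-3}M^{3/2})$, Lemma~\ref{lem:embed}(ii) shows that the
full-$d$ bundling graph equals $H$ w.h.p.

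\smallskip
\emph{The registered voters.} Voter $v$ contributes
\[
\mathrm{sgn}(s_v-\xi_{vj})=s_v/\sqrt3+e_{vj}
\]
to the margin of $p$ over $c_j$. Given all $s_v$, the errors $e_{vj}$ are
independent and bounded, with mean zero and variance $1-s_v^2/3$. W.h.p.,
$\sum_{v\in V}s_v=o(\Gamma)$ and $\sum_{v\in V}(1-s_v^2/3)=(2/3+o(1))|V|$.
Condition on such weights, and let $\Delta_j$ be the lead of $c_j$ over $p$ in
$V$. These leads are independent, and Fact~\ref{fact:md} gives
\[
\Pr\bigl[\sqrt3\,\Delta_j\ge y(1-\varepsilon/2)\Gamma\bigr]=M^{-y^2+o(1)}
\qquad\text{for each constant }y>0.
\]
So, w.h.p., $\sqrt3\,\Delta_j\le(1-\varepsilon/4)\Gamma$ for all $j$. Now let
$y:=(1-3\varepsilon/4)/(1-\varepsilon/2)<1$, and let $K\ge16$ satisfy
$K(1-y^2)\ge2$. Then w.h.p.\ there is also a set $J$ of $n$ indices, determined
by $V$, with $\sqrt3\,\Delta_j\ge(1-3\varepsilon/4)\Gamma$ for all $j\in J$.

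\smallskip
\emph{Solutions are hard to find.} A set $S$ of at most $k$ leaders is a
solution if and only if
\begin{equation}\label{eq:cond}
\gain(S)+\sqrt3\sum_{v\in\kappa(S)}e_{vj}>\sqrt3\,\Delta_j
\qquad\text{for all }j.
\end{equation}
Average this over $j\in J$. For every $S$, the averaged sum of errors is at
most
\[
\sum_{v\in W}\Bigl|\frac1n\sum_{j\in J}e_{vj}\Bigr| ,
\]
which has expectation at most $\sqrt n=o(\Gamma)$. By Markov's inequality,
w.h.p.\ every solution has gain at least $(1-\varepsilon)\Gamma$. The election
is computed from $(H,s)$ in polynomial time, so by Theorem~\ref{thm:hard} a
polynomial-time algorithm finds a solution with probability $o(1)$.

\smallskip
\emph{A solution exists.} Let $S^*$ be the lexicographically first set of at
most $k$ leaders with maximum gain in $(H,s)$. By Theorem~\ref{thm:opt},
w.h.p.\ $\gain(S^*)\ge(1-\varepsilon/8)\Gamma$. It remains to bound the errors
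in \eqref{eq:cond}, which are not independent of $S^*$.

Let $H_j$ be the graph in which $v$ and $w$ are adjacent if
$\sum_{j'\ne j}\xi_{vj'}\xi_{wj'}\ge\tau\sqrt M$. Let $X_j$ be the set of
voters mobilized by the lexicographically first optimal set in $(H_j,s)$. This
set does not depend on the utilities of $c_j$. By Hoeffding's inequality and a
union bound, w.h.p.\ all $j$ satisfy
\[
\Bigl|\sum_{v\in X_j}e_{vj}\Bigr|=O(\sqrt{nL})=o(\Gamma).
\]
Deleting one coordinate changes an inner product by at most $3$. So, by
Lemma~\ref{lem:embed}(ii), w.h.p.\ $H_j=H$ and $X_j=\kappa(S^*)$ for all $j$.
Then $S^*$ satisfies \eqref{eq:cond}.
\end{proof}

\section{Conclusion}
Under a planted clique hypothesis and for suitable parameters, overlapping
bundles make voter control hard on random elections, even for majority voting
between two alternatives. Several questions remain open.

First, our friendship graphs are dense and our budgets are logarithmic. It
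would be interesting to treat sparse graphs with polynomial budgets, where
exhaustive search takes much longer than quasi-polynomial time.

Second, Theorem~\ref{thm:hard} and Observation~\ref{obs:greedy} place the
largest efficiently attainable gain between $(a-o(1))\Gamma$ and
$(1-\varepsilon)\Gamma$. We do not know its exact value. Nor do we know whether
some natural model of random bundles has a large gap, which is what a practical
defense would require.

Finally, our results for swap-distance bundles use more alternatives than
voters. The case of fewer alternatives, and in particular the Plurality rule
with full-$d$ bundles under impartial culture, is not covered by our proofs.

\end{document}
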